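# Minimum Trading Sizes in Factor Models: How Many Violations Are Necessary?

Claude

*Autonomous unpublished manuscript*

This paper determines, to first order, how many minimum trading size restrictions a polynomial-time portfolio optimizer must break in order to do as well as the best portfolio that breaks none. For a model with $t$ factors and $m$ linear constraints, the linearization of Perold (1984) breaks at most $m+t+2$. Suppose that the factors explain at most a fixed fraction $\rho\in(0,1)$ of each security's variance. We show that achieving $(\rho-\varepsilon)t$ violations is NP-hard for every fixed $\varepsilon\in(0,\rho)$. This holds even for long-only portfolios with a common trading size, equal residual variances and no side constraint but the budget. We then give a polynomial-time algorithm that achieves $\rho t+O(1)$ violations for any fixed number of side constraints. Both results extend to a trade-off between violations and loss in the objective. When the number of constraints is proportional to $t$, the threshold follows a different formula. We determine it to first order for integer ratios, and to within $t/32+o(t)$ for all other rational ratios.

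(PORTFOLIO OPTIMIZATION; FACTOR MODELS; COMPUTATIONAL COMPLEXITY)

## 1. Introduction

This paper asks how far the treatment of minimum trading sizes in Perold (1984, §4) can be improved. Perold replaces each residual variance term by its chord across the forbidden trades. The resulting program is convex, and at most $m+t+2$ securities make a forbidden trade anywhere on its solution path. The chords lie above the true variance and agree with it at permitted holdings. His portfolios are therefore at least as good as any that obey all the restrictions.

The number $m+t+2$ comes from the rank of a basis, and takes no account of how much risk the factors carry. We show that the correct price of a factor is $\rho$ violations, where $\rho$ bounds the $R^2$ of the individual securities. The main result is the lower bound, which applies to every polynomial-time method unless P = NP. An algorithm that starts from Perold's solution shows that its constant is exact.

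In §§1.1 and 1.2 we define and interpret the problem. The results are stated in §1.3 and related to earlier work in §1.4. The lower bounds are proved in §§2 and 3, and the upper bound in §4.

### 1.1. Statement of the Problem

We consider

$$
\begin{aligned}
\text{minimize:}\quad & f(x)=x^TCx+g(x)\\
\text{subject to:}\quad & q\text{ side constraints},\qquad x_i\in X_i,\quad i=1,\dots,n .
\end{aligned}
\tag{1}
$$

The function $g$ is separable, convex and piecewise linear. Each side constraint is either a linear equation or an upper bound on a separable convex piecewise linear function. Each $X_i$ is an explicitly listed finite union of closed bounded intervals, some of which may be points. All data are rational. The covariance matrix is

$$C=D+F,\qquad F=G^TPG,$$

where $D$ is diagonal with entries $D_i>0$, $G$ is $t\times n$ with $t\ge1$, and $P$ is positive semidefinite. We assume that

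$$R_i^2:=F_{ii}/C_{ii}\le\rho\quad\text{for all } i,\qquad 0<\rho<1. \tag{2}$$

The open intervals between consecutive components of $X_i$ are its *gaps*. A *portfolio* is a vector that satisfies the side constraints and has $\min X_i\le x_i\le\max X_i$ for all $i$. Security $i$ is a *violator* if $x_i$ lies in a gap, and $\nu(x)$ denotes the number of violators.

A portfolio is *admissible* if $\nu(x)=0$. The least value of $f$ over admissible portfolios is $f^*$. We seek a portfolio with $f(x)\le f^*$ and with $\nu(x)$ small.

When a loss in the objective is allowed, we measure it in units of

$$\Delta=\tfrac14\max_i C_{ii}\delta_i^2,$$

where $\delta_i$ is the length of the longest gap of $X_i$, or zero if there is none.

### 1.2. Interpretation

Minimum trading sizes correspond to $X_i=[l_i,l_i^0]\cup\{x_i^0\}\cup[u_i^0,u_i]$, where $x^0$ is the current portfolio. Round lots correspond to a finite set $X_i$.

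For a fixed risk-reward parameter, $g$ contains the expected return and the transactions costs. Perold's $m$ equations and turnover constraint then give $q=m+1$. Alternatively, a required net return can be made a side constraint, giving $q=m+2$. A portfolio with $f(x)\le f^*$ then earns that return with no more variance than any admissible portfolio that earns it. In either case the rank argument gives $q+t$ violators.

The quantity $R_i^2$ is the share of the variance of security $i$ explained by the factors. The unit $\Delta$ is the largest variance of a position of half a gap in one security.

### 1.3. Results

**Theorem 1.** *Fix rationals $0<\varepsilon<\rho<1$. Consider instances of (1) that satisfy (2) and in which*

- *the only side constraint is the budget $\sum_i x_i=1$;*
- *$X_i=\{0\}\cup[\delta,1]$ for a common $\delta$;*
- *$D$ is a multiple of the identity and $g$ is affine.*

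*It is NP-hard in the strong sense to find a portfolio with*

$$\nu(x)+\frac{f(x)-f^*}{\Delta}\le(\rho-\varepsilon)t. \tag{3}$$

*In particular, it is NP-hard to find one with $f(x)\le f^*$ and at most $(\rho-\varepsilon)t$ violators. Under the Exponential Time Hypothesis, neither task can be done in time $2^{t^c}$ times a polynomial in the input size, for any $c<1$.*

To describe the effect of many constraints, let

$$\varphi(\theta)=\frac{\rho(1+\theta)}{1+\rho\theta},\qquad\theta\ge0,$$

and let $\psi$ be the piecewise linear interpolant of $\varphi$ at the integers. The function $\varphi$ increases from $\rho$ towards 1.

**Theorem 2.** *Fix rationals $\rho\in(0,1)$, $\theta\ge0$ and $\varepsilon>0$. Consider instances that satisfy (2), have an admissible portfolio, have $X_i=\{0,\delta\}$ for all $i$, and have at most $\theta t+1$ linear equations as side constraints. It is NP-hard to find a portfolio with $f(x)\le f^*$ and*

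$$\nu(x)\le(\theta+\psi(\theta)-\varepsilon)\,t .$$

**Theorem 3.** *Suppose that (1) satisfies (2) and has an admissible portfolio. Let*

$$\bar k=q+\lceil t\,\varphi(q/t)\rceil .$$

*(a) A portfolio with $f(x)\le f^*$ and $\nu(x)\le\bar k$ can be found in polynomial time.*

*(b) For each integer $k$ with $q/(1-\rho)<k<\bar k$, a portfolio with $\nu(x)\le k$ and*

$$f(x)\le f^*+(\bar k-k)\,\Delta\left(1-\frac{q}{(1-\rho)k}\right)^{-1}$$

*can be found in polynomial time.*

Since $\bar k<\rho t+2q+1$, Theorems 1 and 3 place the threshold at $\rho t$, to first order, for every fixed $q\ge1$. They also determine the trade-off below it. If only $k=at$ violators are allowed, with $0<a<\rho$ fixed, the least loss that can be guaranteed in polynomial time is $(\rho-a)t\Delta$ to first order, unless P = NP.

For $q\approx\theta t$, Theorems 2 and 3 match to first order when $\theta$ is an integer. For other $\theta$ their leading terms differ by at most $t/32$ (see §5).

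### 1.4. Existing Approaches

Perold's count is an instance of the Shapley–Folkman lemma (Starr 1969), which Aubin and Ekeland (1976) applied to duality gaps. Udell and Boyd (2016) give a constructive version for separable problems, with examples on which their gap bound is attained. Askari, d'Aspremont and El Ghaoui (2022) treat a low-rank loss plus a ridge term under a cardinality constraint. They match the relaxed optimum while exceeding the cardinality limit by at most the rank plus two. Kerdreux, Colin and d'Aspremont (2017) obtain sparser representations at the price of an error term. For minimum trading sizes with no loss in the objective, we know of no published improvement on the coefficient of $t$ in Perold's bound.

Perold's chords anticipate the perspective relaxation of Frangioni and Gentile (2006). Stronger convexifications continue to be developed, for example by Choi et al. (2026). An example that defeats one relaxation says nothing about the others, which is why we prove a computational lower bound.

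Exact portfolio selection with combinatorial restrictions has long been known to be NP-hard (see e.g. Bienstock 1996). That fact does not say how many exceptions make the problem easy. The closest result of the latter kind that we know concerns scheduling. Bismuth et al. (2022) determine how many split jobs make makespan minimization polynomial on a fixed number of machines. Also close in spirit is the theorem of Charikar, Newman and Nikolov (2011) that zero discrepancy is hard to distinguish from a constant fraction of the worst case. Theorem 1 needs the sharp constant in a statement of this type.

Several of our tools are borrowed. Writing a two-prover game as a quadratic program goes back to Feige and Lovász (1992) and Bellare and Rogaway (1995). Lemma 1 is a robust form, with sign vectors as solutions, of the known hardness of maximizing a norm over a polytope (Brieden 2002). Its averaging over signs also appears in Briët, Regev and Saket (2017). In §3 we use the perturbation device of Charnes (1952). In §4 the step resembles the affine scaling step of Dikin (1967), and progress is measured by the trace of an inverse, as in Batson, Spielman and Srivastava (2012).

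## 2. The Lower Bound

An example shows where $\rho t$ comes from. Take $t$ securities, each with its own factor, and no side constraints. Let the holdings $s_j$ have $X_j=\{-1,1\}$, and let

$$f=\sum_{j=1}^t\big[(1-\rho)(s_j^2-1)+\rho s_j^2\big].$$

Perold's linearization removes the first term in each bracket. Its unique solution is $s=0$, with linearized value zero and $t$ violators. A violator contributes at least $\rho-1$ to $f$, and any other security contributes $\rho$. Hence $f\le0$ requires at least $\rho t$ violators.

In this example $f^*=\rho t$, so an optimizer has no need to reach zero. We shall hide an admissible portfolio of value zero in the instance. It will use auxiliary securities to offset almost every factor exposure exactly. Offsetting even a small constant fraction of these exposures will be NP-hard.

### 2.1. Encoding a Formula

A *projection game* consists of a bipartite multigraph with edge set $\mathcal E$, a finite alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following published result.

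**Theorem (Moshkovitz and Raz 2010).** *For every fixed $\zeta>0$ there is a polynomial-time map from 3-CNF formulas with $S$ clauses to projection games with at most $S^{1+o(1)}$ edges, over an alphabet whose size is bounded in terms of $\zeta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\zeta$ of the edges.*

**Lemma 1.** *Fix a rational $\eta\in(0,1)$ and an integer $B\ge2/\eta$, and put $\zeta=\eta^2/4$. From a 3-CNF formula with $S$ clauses one can construct in polynomial time an integer $\ell_0$, linear forms $w_1,\dots,w_N$ and affine forms $c_1,\dots,c_{N'}$ on $\mathbb R^\ell$, with the following properties.*

*(i) All coefficients lie in $\{0,\pm1\}$, and $1\le N'\le\eta N$, and $N\le S^{1+o(1)}$. The $w_j$ form $N/2$ pairs $w,-w$, and $B$ divides $N/2$.*

*(ii) If the formula is satisfiable, some $p\in\{0,1\}^\ell$ with exactly $\ell_0$ ones has $c(p)=0$ and $w(p)\in\{\pm1\}^N$.*

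*(iii) If it is not, every $p\ge0$ with $\|c(p)\|_2\le\zeta$ has $\sum_j|w_j(p)|\le\eta N$.*

*Proof.* Take the game given by the theorem for this $\zeta$, and delete its isolated vertices. Let $\ell_0$ be the number of vertices. Introduce a variable $p_{v,a}$ for each vertex $v$ and label $a$. The forms $c$ are

$$\sum_a p_{v,a}-1\quad\text{for each vertex } v,$$

$$p_{v,a}-\sum_{a':\,\pi_e(a')=a}p_{u,a'}\quad\text{for each edge } e=(u,v)\text{ and label } a.$$

For each edge $e=(u,v)$ and each $\chi\in\{\pm1\}^\Sigma$, include $B$ copies of the form $\sum_a\chi_ap_{v,a}$ among the $w_j$. Then $N=B\,2^{|\Sigma|}|\mathcal E|$ and $N'\le(|\Sigma|+2)|\mathcal E|\le\eta N$. Pairing $\chi$ with $-\chi$ completes the proof of (i). The indicator vector of a satisfying labeling proves (ii).

For (iii), each total $Z_v=\sum_ap_{v,a}$ lies in $[3/4,5/4]$. Label the vertices independently, giving $v$ the label $a$ with probability $p_{v,a}/Z_v$. For an edge $e=(u,v)$,

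$$
\sum_a p_{v,a}^2\le\sum_a p_{v,a}\Big(\zeta+\sum_{a':\,\pi_e(a')=a}p_{u,a'}\Big)
=\zeta Z_v+Z_uZ_v\Pr(e\text{ is satisfied}).
$$

The probability on the right has average at most $\zeta$ over the edges. The left side therefore has average at most $4\zeta=\eta^2$.

The left side is also the average of $(\sum_a\chi_ap_{v,a})^2$ over $\chi$. Thus $\sum_jw_j(p)^2\le\eta^2N$, and (iii) follows from the Cauchy–Schwarz inequality. ∎

### 2.2. The Securities

Apply Lemma 1 with $\eta=\varepsilon/4$ and $B=\lceil2/\eta\rceil$. Put

$$t=N+N',\qquad H=N/\zeta^2,\qquad M=\lceil (N+HN')/\rho\rceil,\qquad \delta=\frac1{N/2+M\ell_0}.$$

There are $N$ *main* securities, numbered $1,\dots,N$, and $M$ *auxiliary* securities for each of the $\ell$ coordinates of $p$. That coordinate is defined as the average of $x_i/\delta$ over its $M$ securities. All securities have $X_i=\{0\}\cup[\delta,1]$, so every portfolio has $p\ge0$. Since $1/\delta$ is an integer no larger than $n$, admissible portfolios exist.

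Write $s_i=2x_i/\delta-1$. Security $i$ is a violator exactly when $|s_i|<1$. Define

$$
f(x)=(1-\rho)\sum_{i=1}^n(s_i^2-1)+\rho\sum_{j=1}^N\big(s_j-w_j(p)\big)^2+H\|c(p)\|_2^2. \tag{4}
$$

The first sum supplies $D$, which is a multiple of the identity. The remaining terms are $t$ weighted squares of affine forms, and they supply $F$. Thus (4) has the form (1) with $g$ affine.

Neither $R_i^2$ nor $\Delta$ changes when a variable is rescaled, so we compute them in the variables $s_i$. Every security has residual variance $1-\rho$ and one gap, of length 2. A main security has factor variance $\rho$. An auxiliary security enters each form with a coefficient of size at most $1/(2M)$, so its factor variance is at most

$$\frac{N+HN'}{4M^2}\le\rho .$$

Hence (2) holds and $\Delta=1$. All the data are ratios of integers bounded by a polynomial in $S$.

### 2.3. Proof of Theorem 1

Every admissible portfolio has $f\ge0$.

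Suppose first that the formula is satisfiable, and take $p$ from Lemma 1(ii). Hold $\delta$ of each auxiliary security whose coordinate is 1, and none of the other auxiliary securities. Set $s_j=w_j(p)$ for the main securities. By the pairing of the $w_j$, exactly $N/2$ main securities are held, so the budget is met. This portfolio is admissible and every term of (4) vanishes. Therefore $f^*=0$.

Suppose next that the formula is not satisfiable, and let $x$ be any portfolio. Only violators contribute negatively to the first term of (4), so that term is at least $-(1-\rho)\nu(x)$.

If $\|c(p)\|_2>\zeta$, the last term exceeds $N$, and so $f(x)+\nu(x)\ge N$.

If $\|c(p)\|_2\le\zeta$, Lemma 1(iii) applies. At least $N-\nu(x)$ main securities have $|s_j|\ge1$, and each of these satisfies

$$(s_j-w_j(p))^2\ge1-2|w_j(p)|.$$

It follows that

$$f(x)\ge-(1-\rho)\nu(x)+\rho\big(N-\nu(x)-2\eta N\big).$$

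Since $(1-\eta)t\le N\le t$, both cases give

$$f(x)+\nu(x)\ge\rho N-2\eta N\ge(\rho-3\eta)t>(\rho-\varepsilon)t. \tag{5}$$

Now suppose that an algorithm achieves (3). Run it on the instance and test whether its output satisfies $f(x)+\nu(x)\le(\rho-\varepsilon)t$. The test succeeds if the formula is satisfiable, because then $f^*=0$. Otherwise it fails, by (5). This proves strong NP-hardness.

Finally, $t\le S^{1+o(1)}$. A running time of $2^{t^c}$ times a polynomial, with $c<1$, would therefore decide satisfiability in time $2^{o(S)}$. The Exponential Time Hypothesis excludes this (Impagliazzo, Paturi and Zane 2001). ∎

## 3. Many Constraints

Constraints make each factor more expensive. Suppose that $b-1$ equations force $b$ securities with a common factor to move together. Their factor variance grows like $b^2$ and their residual variance only like $b$. If each has $R^2=\rho$, the block behaves like one security with $R^2=\varphi(b-1)$.

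We replace each main security of §2 by such a block. We also perturb the equations so that, for an unsatisfiable formula, each equation forces a violation of its own.

### 3.1. The Construction

Choose a rational $\eta\in(0,1)$ with $(\theta+6)\eta<\varepsilon$. Apply Lemma 1 with $B$ a multiple of the denominator of $\theta$. As before, put $t=N+N'$ and $H=N/\zeta^2$.

Assign block sizes $b_j\in\{\lfloor\theta\rfloor+1,\lfloor\theta\rfloor+2\}$ to $j=1,\dots,N$. Give paired indices the same size, and give the larger size to a fraction $\theta-\lfloor\theta\rfloor$ of the pairs. With $\varphi_j=\varphi(b_j-1)$, we have

$$\sum_j(b_j-1)=\theta N,\qquad\sum_j\varphi_j=\psi(\theta)N,\qquad\frac{\varphi_j}{1-\varphi_j}=\frac{\rho\, b_j}{1-\rho}. \tag{6}$$

Reduce the same formula to Subset Sum (Karp 1972), obtaining $h$ positive integer weights and a positive integer target $a_0$. Append $h$ zero weights to form a vector $a\in\mathbb Z^{2h}$. If the formula is satisfiable, $a^Ty=a_0$ has a zero-one solution with exactly $h$ ones. Otherwise it has no zero-one solution. Put $W=a_0+\sum_{i=1}^{2h}a_i$.

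Every security has $X_i=\{0,\delta\}$, and again $s_i=2x_i/\delta-1$. There are three kinds of security.

1. Block $j$ has $b_j$ main securities, with variables $s_{j1},\dots,s_{jb_j}$ and mean $\bar s_j$.
2. For each $j$ and each $l=2,\dots,b_j$ there are $2h$ auxiliary securities. Their holdings divided by $\delta$ form a vector $y_{jl}\in[0,1]^{2h}$.
3. Each coordinate of $p$ is the average of $x_i/\delta$ over $M$ further auxiliary securities.

Here

$$M=\big\lceil(N+HN')(\ell+2h\theta N)/\rho\big\rceil,\qquad 1/\delta=(1+\theta)N/2+h\theta N+M\ell_0 .$$

The side constraints are the budget and the $\theta N$ equations

$$s_{jl}-s_{j1}=\eta\,(2W)^{-l}\,(a^Ty_{jl}-a_0),\qquad l=2,\dots,b_j. \tag{7}$$

Let $n'=M\ell+2h\theta N$ be the number of auxiliary securities. The objective is

$$f=\sum_{j=1}^N Q_j+H\|c(p)\|_2^2+\frac1{n'}\sum_{i\text{ auxiliary}}(s_i^2-1),$$

$$Q_j=\frac{1-\varphi_j}{b_j}\sum_{l=1}^{b_j}(s_{jl}^2-1)+\varphi_j\big(\bar s_j-w_j(p)\big)^2 .$$

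This is a $t$-factor model whose data have polynomial length. To verify (2), we check that the ratio of factor variance to residual variance is at most $\rho/(1-\rho)$. For main securities it equals this value, by (6). For securities of the second kind it is zero. For those of the third kind it is at most $n'(N+HN')/(4M^2)\le\rho$.

### 3.2. Proof of Theorem 2

Suppose that the formula is satisfiable. Take $p$ from Lemma 1(ii), let each $y_{jl}$ be a Subset Sum solution with $h$ ones, and set $s_{jl}=w_j(p)$. The budget and (7) hold, and $f=0$. Since $f\ge0$ on admissible portfolios, $f^*=0$.

Suppose now that the formula is not satisfiable, and let $x$ be any portfolio. Fix a block $j$. Call an index $l$ *clean* if $s_{jl}=\pm1$ and, when $l\ge2$, the vector $y_{jl}$ is zero-one. We claim that at most one index is clean.

Put $e_l=s_{jl}-s_{j1}$, so that $e_1=0$. By (7),

$$|e_l|\le\tfrac12\eta(2W)^{-(l-1)}\le\eta/4\qquad\text{for } l\ge2.$$

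If $l\ge2$ is clean, then $a^Ty_{jl}-a_0$ is a nonzero integer, and so $|e_l|\ge\eta(2W)^{-l}$. The resulting ranges for $|e_l|$ are disjoint for different $l$, and they exclude zero. Two distinct clean indices $l,l'$ would therefore satisfy $0<|s_{jl}-s_{jl'}|\le\eta/2$. This is impossible for two signs, which proves the claim.

Let $\nu_j$ count the violators among the main securities of block $j$ and the securities of its vectors $y_{jl}$. Each index that is not clean supplies a different violator. Hence in every block

$$\nu_j\ge b_j-1,\qquad Q_j\ge\varphi_j-1. \tag{8}$$

If no index is clean, then $\nu_j\ge b_j$. If one index is clean, all the $s_{jl}$ lie within $\eta$ of a common sign, and so

$$Q_j\ge-2\eta(1-\varphi_j)+\varphi_j\big(1-2\eta-2|w_j(p)|\big).$$

In both cases,

$$Q_j+\nu_j\ge b_j-1+\varphi_j-2\eta-2|w_j(p)|. \tag{9}$$

If $\|c(p)\|_2\le\zeta$, sum (9) over the blocks and use Lemma 1(iii). Otherwise sum the bounds in (8) and use $H\|c(p)\|_2^2>N$. The auxiliary term of $f$ is at least $-1$, and $1\le\eta N$. By (6), either case gives

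$$f(x)+\nu(x)\ge\big(\theta+\psi(\theta)\big)N-5\eta N\ge\big(\theta+\psi(\theta)-(\theta+6)\eta\big)t .$$

Thus every portfolio with $f(x)\le0$ has more than $(\theta+\psi(\theta)-\varepsilon)t$ violators.

Given a polynomial-time algorithm for the task in Theorem 2, run it on this instance up to its time bound. The formula is satisfiable exactly when the output is a portfolio with $f(x)\le0$ and at most $(\theta+\psi(\theta)-\varepsilon)t$ violators. ∎

## 4. The Algorithm

At a violator, Perold's chord overstates the residual variance. The algorithm spends this overstatement on moving other violators out of their gaps.

First replace each term of $g$, and of the inequality constraints, by its chord across every gap. This preserves convexity, changes nothing on the sets $X_i$, and can only increase the functions. It therefore suffices to prove Theorem 3 when these terms are affine on every gap.

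For $x_i$ in a gap $(x_i^-,x_i^+)$, put $v_i(x_i)=(x_i-x_i^-)(x_i^+-x_i)$. Put $v_i=0$ on $X_i$. Define

$$V(x)=\sum_iD_iv_i(x_i)\ge0,\qquad f_\sigma=f+\sigma V .$$

Then $f_0$ is the true objective and $f_1$ is Perold's convex linearization. We shall lower $\sigma$ while fixing one security at a time.

### 4.1. Getting Started

Minimize $f_1$ over all portfolios, obtaining $\bar x$. After the variables are split at their breakpoints this is a convex quadratic program. Such programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980). Since $f_1=f$ on admissible portfolios, $f_1(\bar x)\le f^*$.

Let $\gamma$ be the set of violators of $\bar x$. Consider the box in which $x_i=\bar x_i$ for $i\notin\gamma$, while each $x_i$ with $i\in\gamma$ ranges over the closure of its gap. On this box the side constraint functions are affine, with a $q\times n$ coefficient matrix $E$. Every point of the box with $Ex=E\bar x$ is a portfolio. On the box, $f_\sigma$ is a quadratic with matrix $C-\sigma D$, and so is convex for $\sigma\le1$.

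On the part of the box where $Ex=E\bar x$ and $Gx=G\bar x$, the function $f_1$ is affine. Replace $\bar x$ by a minimizing vertex of this polytope, and shrink $\gamma$ and the box accordingly. Then

$$\text{the columns of }\begin{bmatrix}E\\G\end{bmatrix}\text{ indexed by }\gamma\text{ are linearly independent.} \tag{10}$$

In particular $|\gamma|\le q+t$, which is Perold's bound.

### 4.2. A Measure of Progress

For a subspace $L\subseteq\mathbb R^n$, choose a basis $z_1,z_2,\dots$ that is orthonormal with respect to $C$. Put

$$K(L)=\sum_rz_rz_r^T,\qquad T(L)=\operatorname{tr}\big(DK(L)\big).$$

The matrix $K(L)C$ is the $C$-orthogonal projection onto $L$. Hence $K=K(L)$ does not depend on the basis, its range is $L$, and $KCK=K$. It can be computed in rational arithmetic as $Z(Z^TCZ)^{-1}Z^T$ from any basis matrix $Z$ of $L$. It is zero when $L=\{0\}$.

For $J\subseteq\gamma$ let

$$L_J=\{z: Ez=0,\ z_i=0\text{ for }i\notin J\},\qquad T_J=T(L_J).$$

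**Lemma 2.** *(a) Let $i\in J$ and $K=K(L_J)$. The number $\alpha=T_J-T_{J\setminus\{i\}}$ lies in $[0,1]$. If $K_{ii}>0$, then $\alpha=(KDK)_{ii}/K_{ii}$.*

*(b) $T_J\ge\sum_{i\in J}(1-R_i^2)-q$.*

*(c) $|\gamma|-T_\gamma\le q+t\,\varphi(q/t)$.*

*Proof.* Consider imposing one equation $u^Tz=0$ on a subspace $L$, and let $K=K(L)$. If $u^TKu=0$, the subspace is unchanged. Otherwise the new subspace is the $C$-orthogonal complement of $Ku$ in $L$, because $(Ku)^TCz=u^Tz$ for $z\in L$. Thus $K$ decreases by $Kuu^TK/(u^TKu)$, and $T$ decreases by

$$\frac{(Ku)^TD(Ku)}{(Ku)^TC(Ku)}\in[0,1].$$

Taking $u$ to be the $i$th unit vector proves (a).

For the space of all vectors supported on $J$, we have $K_{ii}=((C_{JJ})^{-1})_{ii}\ge1/C_{ii}$ for $i\in J$. Its value of $T$ is therefore at least $\sum_{i\in J}D_i/C_{ii}=\sum_{i\in J}(1-R_i^2)$. Imposing the $q$ rows of $E$ one at a time proves (b).

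For (c), let $j=\dim L_\gamma$, so that $j\ge|\gamma|-q$. By (10), $G$ is injective on $L_\gamma$, and hence $j\le t$. Choose a $D$-orthonormal basis of $L_\gamma$ in which $F$ is diagonal, with entries $\xi_1,\dots,\xi_j\ge0$. Then $T_\gamma=\sum_r1/(1+\xi_r)$, and so

$$|\gamma|-T_\gamma\le q+\sum_r\frac{\xi_r}{1+\xi_r}.$$

Extend this basis to a $D$-orthonormal basis of the vectors supported on $\gamma$. Comparing traces gives

$$\sum_r\xi_r\le\sum_{i\in\gamma}\frac{F_{ii}}{D_i}\le\frac{\rho\,(q+t)}{1-\rho}.$$

Pad the $\xi_r$ with zeros to a list of length $t$. The function $\xi/(1+\xi)$ is increasing and concave, so by Jensen's inequality

$$\sum_r\frac{\xi_r}{1+\xi_r}\le t\,\frac{\rho(q+t)}{(1-\rho)t+\rho(q+t)}=t\,\varphi(q/t).\qquad∎$$

Put $k_0=\lceil|\gamma|-T_\gamma\rceil$. Then $k_0\le|\gamma|$, and $k_0\le\bar k$ by Lemma 2(c). We shall reach any target $k$ such that

$$k=k_0\qquad\text{or}\qquad q/(1-\rho)<k<k_0 .$$

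By Lemma 2(a), $|J|-T_J$ does not increase when $J$ shrinks. Hence

$$T_J\ge|J|-k_0\qquad\text{for all }J\subseteq\gamma. \tag{11}$$

Together with Lemma 2(b), this shows that $T_J>0$ whenever $|J|\ge k$, except possibly when $|J|=k=k_0$.

For $|J|\ge k$, define $\sigma_J$ by

$$\sigma_JT_J=|J|-k_0,$$

taking $\sigma_J=0$ when $|J|=k_0$. By (11), $\sigma_J\le1$.

Suppose that $|J|>k$, and let $J'=J\setminus\{i\}$ and $\alpha=T_J-T_{J'}$. Then

$$(\sigma_J-\sigma_{J'})\,T_{J'}=1-\sigma_J\alpha\ge0. \tag{12}$$

Consequently $\sigma_{J'}\le\sigma_J$. This follows from (12) if $T_{J'}>0$. If $T_{J'}=0$, then $|J'|=k_0$ and $\sigma_{J'}=0<\sigma_J$.

### 4.3. A Generic Iteration

The state consists of a set $J\subseteq\gamma$ and a point $x$ of the box with $Ex=E\bar x$. We maintain the conditions

$$x_i\in X_i\ \text{ for } i\notin J,\qquad f_{\sigma_J}(x)\le f^*. \tag{13}$$

They hold initially for $J=\gamma$ and $x=\bar x$, because $\sigma_\gamma\le1$ and $V\ge0$.

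While $|J|>k$, put $\sigma=\sigma_J$ and replace $x$ by a minimizer of $f_\sigma$ over the intersection of $x+L_J$ with the box. This is a convex quadratic program, and the replacement preserves (13). There are now two cases.

*Case 1: some $x_i$ with $i\in J$ is at an end of its gap.* Remove $i$ from $J$. The parameter $\sigma_J$ does not increase, so (13) still holds.

*Case 2: every $x_j$ with $j\in J$ is strictly inside its gap.* Let $d_j>0$ be the distance from $x_j$ to the nearer end, and let $K=K(L_J)$. Since $T_J>0$, some diagonal entry of $K$ is positive. Among the indices with $K_{ii}>0$, choose $i$ to minimize

$$\beta=d_i^2/K_{ii}.$$

Then $d_j^2\ge\beta K_{jj}$ for all $j\in J$.

Let $z$ be the $i$th column of $K$ multiplied by $\pm d_i/K_{ii}$, with the sign that moves $x_i$ to the nearer end of its gap. Replace $x$ by $x+z$ and $J$ by $J'=J\setminus\{i\}$. We verify that the new state has the required properties.

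First, $z\in L_J$. Since $K$ is positive semidefinite,

$$z_j^2=\beta K_{ij}^2/K_{ii}\le\beta K_{jj}\le d_j^2\qquad(j\in J).$$

Thus $x+z$ remains in the box, and its $i$th coordinate lies in $X_i$.

Second, $z^TCz=\beta$ because $KCK=K$, and $z^TDz=\beta\alpha$ by Lemma 2(a). As $x$ is an interior minimizer, the derivative of $f_\sigma$ at $x$ vanishes along $L_J$. Hence

$$f_\sigma(x+z)=f_\sigma(x)+\beta(1-\sigma\alpha). \tag{14}$$

Third, both ends of the $j$th gap are at distance at least $d_j$ from $x_j$, and $|z_j|\le d_j$. Therefore $v_j(x_j+z_j)\ge(d_j+z_j)(d_j-z_j)$, and

$$V(x+z)\ge\sum_{j\in J}D_j\,(d_j^2-z_j^2)\ge\beta T_J-\beta\alpha=\beta T_{J'}. \tag{15}$$

Combining (14), (15) and (12) gives

$$
\begin{aligned}
f_{\sigma_{J'}}(x+z)&=f_\sigma(x+z)-(\sigma-\sigma_{J'})V(x+z)\\
&\le f_\sigma(x)+\beta(1-\sigma\alpha)-\beta(\sigma-\sigma_{J'})T_{J'}\\
&=f_\sigma(x).
\end{aligned}
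$$

So (13) is preserved in this case too.

### 4.4. Proof of Theorem 3

Each iteration removes one index, so there are at most $q+t$ iterations. Each quadratic program is specified by the input, the point $\bar x$, the set $J$, and the gap ends chosen so far. Its size is therefore bounded by one polynomial throughout the run, and the algorithm takes polynomial time.

For (a), run the algorithm with $k=k_0$. At termination $\sigma_J=0$, so (13) gives $f(x)\le f^*$ and $\nu(x)\le k_0\le\bar k$.

For (b), the same portfolio serves if $k\ge k_0$. Otherwise run the algorithm until $|J|=k$. Then $\sigma_J=-(k_0-k)/T_J$, and (13) gives $\nu(x)\le k$ and

$$f(x)\le f^*+(k_0-k)\,V(x)/T_J .$$

Put $U=\sum_{i\in J}(1-R_i^2)$, so that $U\ge(1-\rho)k>q$. Since $D_i=(1-R_i^2)C_{ii}$ and $v_i\le\delta_i^2/4$, we have $V(x)\le\Delta U$. By Lemma 2(b), $T_J\ge U-q$. Hence

$$\frac{V(x)}{T_J}\le\frac{\Delta}{1-q/U}\le\Delta\left(1-\frac q{(1-\rho)k}\right)^{-1},$$

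and (b) follows from $k_0\le\bar k$. ∎

## 5. Remarks

(i) *The size of the improvement.* Take $q=3$, for a budget, a turnover limit and a required return. Suppose for illustration that $\rho=0.3$. With 6 factors, Theorem 3 guarantees at most 6 violators, against Perold's 9. With 60 factors it guarantees 22, against 63. By Lemma 2(b) the number is also at most $q+\lceil\sum_{i\in\gamma}R_i^2\rceil$, so a few securities with high $R^2$ do little harm. Unlike Perold's algorithm, ours treats one point of the frontier at a time.

(ii) *Theorem 1 also holds with a required return.* Write the factor terms of (4) as $(Gx-y)^TP(Gx-y)$. Under the budget constraint, (4) equals $x^TCx-2\mu^Tx$ plus a constant, where $\mu=G^TPy$. The expected returns are thus priced exactly by the factors. For a satisfiable formula, the hidden portfolio has $Gx=y$, so its return $y^TPy$ is known in advance. Any portfolio with at least this return and no greater variance has $f\le0$. By (5), it is NP-hard to match the least admissible variance at a given required return with at most $(\rho-\varepsilon)t$ violators.

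(iii) *The remaining gap.* Let $j=\lfloor\theta\rfloor$. From $1-\varphi(\theta)=(1-\rho)/(1+\rho\theta)$ we obtain

$$0\le\varphi(\theta)-\psi(\theta)=\frac{(1-\rho)\rho^2(\theta-j)(j+1-\theta)}{(1+\rho j)(1+\rho\theta)(1+\rho(j+1))}\le\frac{(1-\rho)\rho^2}{4(1+\rho)}\le\frac1{32}.$$

We do not know the exact threshold when $\theta$ is not an integer.

(iv) *Scope.* The lower bounds are worst-case statements for growing $t$, and the constants in the reductions are large. They do not show that any particular model with a handful of factors is difficult. They do show that, unless P = NP, no stronger convexification, choice of diagonal or rounding rule that runs in polynomial time can lower the coefficient $\rho$ in the general guarantee.
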